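\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\dia}{\lozenge}
\newcommand{\bbox}{\blacksquare}
\newcommand{\Kt}{\mathbf{Kt}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Lit}{\mathsf{Lit}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\md}{\mathtt{d}}
\newcommand{\la}{\langle\alpha\rangle}

\title{Uniform Interpolation of Tense Logics with Regular Path Axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which regular grammar logics with converse have the uniform interpolation property. These are the tense logics with finitely many modalities that are axiomatized by seriality axioms and by path axioms generating regular languages. Sano (2026) proved that basic tense logic $\Kt$ has the property and that tense $\mathbf{S4}$ lacks it. We show that, throughout the class, uniform interpolation is equivalent to a combinatorial condition on trees, which is decidable when the languages are given by finite automata. Whenever the condition holds, the logic has uniform \emph{Lyndon} interpolants with single exponentially many subformulas. For $\Kt$ itself we find the worst-case cost for inputs of length $n$: $2^{\Theta(n)}$ distinct subformulas and length $2^{\Theta(n^2)}$. As an application, exactly nine of the extensions of $\Kt$ by the axioms $\mathtt{D}$, $\mathtt{T}$, $\mathtt{B}$, $\mathtt{4}$, $\mathtt{5}$ and their mirror images lack uniform interpolation.
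\end{abstract}

\section{Introduction}

Basic tense logic $\Kt$, which goes back to Prior~\cite{Prior}, has a future modality $\Box$ and a past modality $\bbox$, interpreted by a relation and its converse. Many of its familiar extensions are given by \emph{path axioms}, which say that some composite of accessibility relations is included in an accessibility relation. Reflexivity, symmetry, transitivity and Euclideanness all have this form. With several pairs of modalities, path axioms yield the \emph{grammar logics with converse}~\cite{FP,DdN}. Such a logic is \emph{regular} if its axioms, read as rewriting rules, generate regular languages.

A Craig interpolant depends on both sides of an implication $\varphi\to\psi$. A \emph{uniform interpolant} depends only on $\varphi$ and a variable $p$ to be removed: it is a strongest $p$-free consequence of $\varphi$. A \emph{uniform Lyndon interpolant}, introduced by Kurahashi~\cite{Kurahashi}, allows positive and negative occurrences of variables to be removed separately.

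Non-uniform interpolation is well understood for grammar logics. Gor\'e and Nguyen~\cite{GN} proved Craig interpolation for regular grammar logics, and Lyon~\cite{LyonThesis} proved Lyndon interpolation for context-free grammar logics with converse. For seriality, and for interpolants that also respect the modal vocabulary, see~\cite{Lyon}.

Uniform interpolation has been settled mostly case by case. After Pitts's theorem for intuitionistic logic~\cite{Pitts}, it was obtained for $\mathbf{K}$ by Ghilardi~\cite{Ghilardi} and Visser~\cite{Visser}, and proof-theoretically by B\'ilkov\'a~\cite{Bilkova}. Interpolants of single exponential size exist for $\mathbf{K}$ (see~\cite{BCI}). The property is preserved by fusions~\cite{Wolter}, and its Lyndon version holds for $\mathbf{K}$, $\mathbf{KB}$ and $\mathbf{K5}$, among others~\cite{Kurahashi,GJK}. Ghilardi and Zawadowski~\cite{GZ} showed that $\mathbf{S4}$ lacks uniform interpolation.

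The closest work to ours is by Sano~\cite{Sano}. His main theorem, proved with layered bisimulations, is that $\Kt$ has uniform interpolation. He transfers it to reflexivity and to constant axioms, and shows failure for the tense versions of $\mathbf{K4}$ and $\mathbf{S4}$. His interpolant is the conjunction of all $p$-free consequences up to a given modal depth, which yields no elementary bound on its size. He leaves open the Lyndon version for $\Kt$ and the treatment of axiom $\mathtt{5}$.

This paper strengthens Sano's theorem in three ways.
\begin{enumerate}
\item We characterize the regular grammar logics with converse, with optional seriality axioms, that have uniform interpolation. The criterion is decidable from automata for the generated languages (Theorem~\ref{thm:main}).
\item In this class, uniform interpolation implies uniform Lyndon interpolation. For each fixed logic that has it, a formula with $n$ subformulas has interpolants with $2^{O(n)}$ subformulas (Theorem~\ref{thm:main}).
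\item For $\Kt$ we obtain uniform Lyndon interpolants with no increase in modal depth, with $2^{O(n)}$ subformulas and of length $2^{O(n^2)}$. Both exponents are optimal up to a constant factor, already for the removal of one variable (Theorem~\ref{thm:size}).
\end{enumerate}
In particular, both questions just mentioned are answered. The tense version of $\mathbf{K5}$ turns out to lack uniform interpolation, although $\mathbf{K5}$ has it. Our method also shows that $\mathbf{S5}$ with distributed knowledge lacks uniform interpolation when there are at least three agents, contrary to a claim in the preprint~\cite{WF}.

Several ingredients come from earlier work. Tracking box formulas by automata is standard for regular grammar logics~\cite{DdN,GN}. Our interpolants are finite approximations to the kind of automaton projection used by D'Agostino and Hollenberg~\cite{DH}, and their reading as bisimulation quantifiers follows~\cite{Visser,French,Sano}. The negative half generalizes the infinite-path example of~\cite{GZ}; a related argument for deductive uniform interpolation is due to Kowalski and Metcalfe~\cite{KM}. What we add is that this obstruction is the only one: when it is absent, the finite approximations already suffice.

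The paper is arranged as follows. Section~\ref{sec:prelim} fixes the logics, and Section~\ref{sec:trees} defines the criterion, which we call the crossing property. Section~\ref{sec:suff} proves it sufficient. Section~\ref{sec:char} proves it necessary and derives the main theorem. Section~\ref{sec:ext} treats particular logics, Section~\ref{sec:size} gives the bounds for $\Kt$, and Section~\ref{sec:further} lists open problems.

\section{Preliminaries}\label{sec:prelim}

Let $\Sigma$ be a finite alphabet with an involution $e\mapsto\bar e$ that has no fixed points. For a word $w=e_1\cdots e_k$ put $\bar w:=\bar e_k\cdots\bar e_1$. The empty word is $\varepsilon$. Formulas are in negation normal form:
\[
\varphi ::= p\mid\neg p\mid\top\mid\bot\mid\varphi\land\varphi\mid\varphi\lor\varphi\mid\dia_e\varphi\mid\Box_e\varphi\qquad(e\in\Sigma),
\]
where $p$ ranges over a countably infinite set of variables. General negation and implication are defined by duality. The \emph{literals} $p$ and $\neg p$ are treated as atomic, and $\Lit(\varphi)$ is the set of literals of $\varphi$. The \emph{length} of $\varphi$ is the number of nodes of its syntax tree, its \emph{size} is the number of its distinct subformulas, and $\md(\varphi)$ is its modal depth. The language of $\Kt$ is the case $\Sigma=\{a,\bar a\}$, with $\Box=\Box_a$ and $\bbox=\Box_{\bar a}$.

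A \emph{frame} is a non-empty set with binary relations $(R_e)_{e\in\Sigma}$ such that $R_{\bar e}$ is the converse of $R_e$. Models and truth are defined as usual. For $w=e_1\cdots e_k$, the relation $R_w$ is the composite $R_{e_1}\circ\cdots\circ R_{e_k}$, read from left to right, and $\dia_w$ and $\Box_w$ are the corresponding strings of modalities. A map $\pi$ between frames is a \emph{bounded morphism} if, for each $e\in\Sigma$ and each point $x$, it maps the $R_e$-successors of $x$ onto the $R_e$-successors of $\pi(x)$.

\begin{definition}
Let $G\subseteq\Sigma\times\Sigma^*$ and $D\subseteq\Sigma$. The \emph{grammar logic with converse} $\Lambda(G,D)$ is the least normal tense logic over $\Sigma$ that contains
\[
\dia_wp\to\dia_ep\quad((e,w)\in G),\qquad\qquad\dia_e\top\quad(e\in D).
\]
Its \emph{languages} form the least family $(L_e)_{e\in\Sigma}$ such that $e\in L_e$; $w\in L_e$ for $(e,w)\in G$; $w\in L_e$ implies $\bar w\in L_{\bar e}$; and $ucv\in L_e$ and $w\in L_c$ imply $uwv\in L_e$. The logic is \emph{regular} if every $L_e$ is a regular language.
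\end{definition}

Let $\FF$ be the class of frames in which $R_w\subseteq R_e$ whenever $w\in L_e$, and $R_e$ is serial whenever $e\in D$. This class is defined by a set of first-order sentences. By Sahlqvist's completeness theorem (see~\cite{BRV}), $\Lambda(G,D)$ is the set of formulas valid on $\FF$.

\begin{definition}
Let $X$ be a set of literals. A \emph{uniform Lyndon interpolant} for $(\varphi,X)$ in a logic $\Lambda$ is a formula $\theta$ with the following properties.
\begin{description}
\item[(\texttt{literal})] $\Lit(\theta)\subseteq\Lit(\varphi)\setminus X$.
\item[(\texttt{derivability})] $\varphi\to\theta\in\Lambda$.
\item[(\texttt{uniformity})] If $\varphi\to\psi\in\Lambda$ and $\Lit(\psi)\cap X=\varnothing$, then $\theta\to\psi\in\Lambda$.
\end{description}
A \emph{uniform interpolant} for $(\varphi,p)$ is defined in the same way with $X=\{p,\neg p\}$, except that (\texttt{literal}) is weakened: $\theta$ may use, in either polarity, the variables of $\varphi$ other than $p$. A logic has the \emph{uniform (Lyndon) interpolation property} if such interpolants always exist.
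\end{definition}

Until the end of Section~\ref{sec:char}, we fix a regular logic $\Lambda=\Lambda(G,D)$ with its class $\FF$. Constants in $O(\cdot)$ may depend on it. We also fix a finite monoid $H$, a homomorphism $\eta:\Sigma^*\to H$ and sets $A_e\subseteq H$ such that $L_e=\eta^{-1}[A_e]$ for all $e$. These can be computed from automata for the $L_e$ by taking the product of their transition monoids. Subsets of $H$ are multiplied elementwise.

\section{Trees and Crossing Property}\label{sec:trees}

This section introduces the frames freely generated by trees and states our criterion in terms of them.

A \emph{walk} of length $k$ is a sequence $x_0e_1x_1\cdots e_kx_k$ with $x_{i-1}R_{e_i}x_i$ for all $i$. Its \emph{steps} are the triples $(x_{i-1},e_i,x_i)$, its \emph{label} is $e_1\cdots e_k$, and its \emph{value} is $\eta(e_1\cdots e_k)$. It is a \emph{path} if no step $(x,e,y)$ is immediately followed by $(y,\bar e,x)$. The \emph{round trips} are the closed walks generated by three rules: a walk of length $0$ is a round trip; the concatenation of two round trips at $x$ is one; and a step $(x,e,y)$, followed by a round trip at $y$ and then by $(y,\bar e,x)$, is one.

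A \emph{tree} is a frame with exactly one path from any point to any point. It is a \emph{$D$-tree} if $R_e$ is serial for all $e\in D$. Every tree extends to a $D$-tree by repeatedly adding fresh $R_e$-successors for $e\in D$. The \emph{closure} $T^+$ of a tree $T$ has the same points as $T$ and the relations
\[
R_e^+:=\bigcup_{w\in L_e}R_w .
\]
For points $x,y$ of $T$, let $\val(x,y)\subseteq H$ be the set of values of the walks from $x$ to $y$ in $T$. Put $\kappa(x):=\val(x,x)$, which is a submonoid of $H$.

\begin{lemma}\label{lem:tree}
Let $T$ be a $D$-tree.
\begin{enumerate}
\item $T^+\in\FF$, and $xR_e^+y$ iff $\val(x,y)\cap A_e\neq\varnothing$.
\item Every closed walk in $T$ is a round trip.
\item For each path $x_0e_1\cdots e_kx_k$,
\[
\val(x_0,x_k)=\kappa(x_0)\,\eta(e_1)\,\kappa(x_1)\cdots\eta(e_k)\,\kappa(x_k).
\]
In particular, $\val(x_0,x_k)=\val(x_0,x_i)\,\val(x_i,x_k)$ for every $i$.
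\item Let $\pi:T\to F$ be a bounded morphism with $F\in\FF$. Then $\pi:T^+\to F$ is a bounded morphism. Moreover, the walks from a point $t$ of $T$ have the same labels as the walks from $\pi(t)$, and the same holds for round trips.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) A walk in $T^+$ with label in $L_e$ expands to a walk in $T$ by replacing each letter $c$ with a word of $L_c$, and the new label is again in $L_e$. The rest is immediate from the definitions.

(2) A closed walk that starts with $(x,e,y)$ first returns to $x$ by $(y,\bar e,x)$. Use induction on its length.

(3) The inclusion $\supseteq$ is clear. A walk from $x_0$ to $x_k$ reaches $x_1,\dots,x_k$ for the first time in this order, and it does so by the steps of the path. The remaining pieces are closed walks at $x_0,\dots,x_k$. The last sentence follows from $\kappa(x_i)\kappa(x_i)=\kappa(x_i)$.

(4) The first assertion holds since $R_e\subseteq R_e^+$ and $F\in\FF$. Walks and round trips project along $\pi$. They lift by induction, where a round trip returns along the lifted step by which it left.
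\end{proof}

\begin{definition}[Crossing Property]
A path in a $D$-tree $T$ is \emph{covered} if both of its endpoints are visited by a single walk in $T$ whose label belongs to some $L_c$. Two steps $(x,e,y)$ and $(x',e',y')$ \emph{cross} if
\[
e=e',\qquad xR_e^+y'\qquad\text{and}\qquad x'R_e^+y .
\]
We say that $\Lambda$ has the \emph{crossing property} if for every $k\geqslant1$ there is $N(k)\geqslant1$ such that, in every $D$-tree, every covered path of length at least $N(k)$ has $k$ pairwise crossing steps.
\end{definition}

A walk that visits both endpoints of a path visits all of its points, so subpaths of covered paths are covered. Since walks can be reversed, we may assume that the covering walk visits the first point of the path before the last.

For orientation, covered paths have length at most $1$ in the case of $\Kt$, so the property holds vacuously. In $\mathbf{S5}$ any two steps with the same letter cross. In tense $\mathbf{S4}$ the paths labelled $a^k$ are covered, but the closure has no $a$-edge leading backwards along them.

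\section{Uniform Lyndon Interpolants from Crossing Property}\label{sec:suff}

This section defines a sequence of consequences $\theta^m$ of a formula. Under the crossing property, a sufficiently late member of the sequence is a uniform Lyndon interpolant.

Fix a formula $\varphi$ of size $n$ and modal depth $d$, and a set $X$ of literals. A \emph{type} is a set $\tau$ consisting of subformulas of $\varphi$ and of pairs $(\beta,\mu)$, where $\beta$ is a box subformula of $\varphi$ and $\mu\in H$, such that:
\begin{itemize}
\item $\tau$ contains neither $\bot$ nor a complementary pair of literals;
\item $\tau$ contains both conjuncts of each of its conjunctions and a disjunct of each of its disjunctions;
\item if $\Box_e\chi\in\tau$, then $(\Box_e\chi,1)\in\tau$;
\item if $(\Box_e\chi,\mu)\in\tau$ and $\mu\in A_e$, then $\chi\in\tau$.
\end{itemize}
There are $2^{O(n)}$ types. Write $\tau\to_e\tau'$ if
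\[
(\beta,\mu)\in\tau\ \Rightarrow\ (\beta,\mu\eta(e))\in\tau'
\qquad\text{and}\qquad
(\beta,\mu)\in\tau'\ \Rightarrow\ (\beta,\mu\eta(\bar e))\in\tau .
\]
Thus $\tau\to_e\tau'$ iff $\tau'\to_{\bar e}\tau$. Let $\theta^0_\tau$ be the conjunction of the literals in $\tau\setminus X$, and put
\[
\theta_\tau^{j+1}:=\theta_\tau^0\ \land\ \bigwedge_{e\in\Sigma}\Box_e\bigvee_{\tau\to_e\tau'}\theta_{\tau'}^j\ \land\ \bigwedge_{\dia_e\chi\in\tau}\dia_e\bigvee_{\substack{\tau\to_e\tau'\\ \chi\in\tau'}}\theta_{\tau'}^j,
\qquad\qquad
\theta^m:=\bigvee_{\tau\ni\varphi}\theta_\tau^m .
\]
The formula $\theta^m$ satisfies (\texttt{literal}). It has modal depth at most $m$ and size $(m+1)2^{O(n)}$.

\begin{lemma}\label{lem:deriv}
$\varphi\to\theta^m\in\Lambda$ for every $m$.
\end{lemma}

\begin{proof}
Take a model on a frame in $\FF$. Let $\tau_x$ consist of the subformulas of $\varphi$ true at $x$, together with the pairs $(\beta,\mu)$ such that a walk of value $\mu$ leads to $x$ from a point satisfying $\beta$. This is a type; the last condition holds because the frame is in $\FF$. If $xR_ey$, then $\tau_x\to_e\tau_y$. By induction on $j$, every point $x$ satisfies $\theta^j_{\tau_x}$.
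\end{proof}

Conversely, let $M=(F,V)$ with $F\in\FF$, and suppose that $M,x_0\models\theta^m_{\tau_0}$ with $\varphi\in\tau_0$. We build a tree over $F$.

A \emph{position} is a pair $(x,\tau)$ with $M,x\models\theta_\tau^0$. Its \emph{rank} is the largest $j\leqslant m$ with $M,x\models\theta^j_\tau$. Fix a well-order of the positions in which higher ranks come first. A position $(x,\tau)$ of rank $j\geqslant1$ has the following \emph{moves}.
\begin{description}
\item[(\texttt{box})] For each $e$ and each $y$ with $xR_ey$, there is an $e$-move to the first position of the form $(y,\tau')$ with $\tau\to_e\tau'$.
\item[(\texttt{diamond})] For each $\dia_e\chi\in\tau$, there is an $e$-move to the first of all positions $(y,\tau')$ with $xR_ey$, $\tau\to_e\tau'$ and $\chi\in\tau'$.
\end{description}
By the definition of $\theta^j_\tau$, these positions exist and have rank at least $j-1$. The \emph{kind} of a move is ``box'' in the first case and the formula $\dia_e\chi$ in the second.

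We generate a rooted tree $T$ and a map $\pi:T\to F$. Some nodes $t$ carry a position $(\pi(t),\tau(t))$, and the root carries $(x_0,\tau_0)$. A node is \emph{active} if it carries a position of positive rank. An active node has one child for each move. The child for an $e$-move is an $R_e$-successor and carries the target of the move. An inactive node $t$ has, for each $e$ and each $y$ with $\pi(t)R_ey$, one child that is an $R_e$-successor, is mapped to $y$ and carries no position. Then $\pi$ is a bounded morphism, and so $T$ is a $D$-tree.

Let $L^{\leqslant j}$ be the set of concatenations of at most $j$ words from $\bigcup_eL_e$. A node is \emph{$j$-near} if it is the endpoint of a walk in $T$ from the root with label in $L^{\leqslant j}$. It is \emph{relevant} if it is visited by a walk in $T$ from the root with label in $L^{\leqslant d}$. Ancestors of relevant nodes are relevant.

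\begin{lemma}\label{lem:truth}
Suppose that every relevant node carries a position and that every $j$-near node with $j<d$ is active. Then $T^+$ has a valuation under which $\varphi$ holds at the root and every literal outside $X$ that holds at a node $t$ also holds at $\pi(t)$ in $M$.
\end{lemma}

\begin{proof}
At a node $t$, make the literals of $\tau(t)$ true if $t$ carries a position, and give all other variables the values they have at $\pi(t)$. The assertion about literals follows from $M,\pi(t)\models\theta^0_{\tau(t)}$.

We show by induction on $\chi$ that $\chi$ holds at $t$ in $T^+$ whenever $t$ is $j$-near, $\md(\chi)\leqslant d-j$ and $\chi\in\tau(t)$. The propositional cases are immediate. In the modal cases we have $j<d$.

Let $\chi=\dia_e\chi'$. The node $t$ is active, so it has an $R_e$-child whose type contains $\chi'$. This child is $(j+1)$-near, and the induction hypothesis applies.

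Let $\chi=\Box_e\chi'$ and $tR_e^+t'$. Take a walk from $t$ to $t'$ in $T$ with label $w\in L_e$. Then $t'$ is $(j+1)$-near, and all nodes of the walk are relevant, so they carry positions. Each step $(s,c,s')$ of the walk therefore satisfies $\tau(s)\to_c\tau(s')$. From $(\chi,1)\in\tau(t)$ we get $(\chi,\eta(w))\in\tau(t')$, and hence $\chi'\in\tau(t')$. Again the induction hypothesis applies.
\end{proof}

The rank may fall at every move, while relevant nodes may lie arbitrarily deep. The crossing property prevents the rank from running out.

\begin{lemma}\label{lem:active}
Suppose that $\Lambda$ has the crossing property with function $N$. There is a number $k=2^{O(n)}$, independent of $M$, such that every relevant node is active when $m=(d+1)N(k)$.
\end{lemma}

\begin{proof}
Fix a nondeterministic automaton for $L^{\leqslant d}$ with $O(d+1)$ states. Let $S(t)$ be the set of states that it can reach by reading the label of a walk from the root to $t$. We need two observations.
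\begin{enumerate}
\item[(a)] If $t'$ is an $R_e$-child of $t$, then $S(t')$ is determined by $S(t)$, $e$ and $\pi(t')$. Indeed, cutting at the first visit to $t'$ shows that the walks from the root to $t'$ are exactly the walks to $t$ followed by $(t,e,t')$ and a closed walk at $t'$. By Lemma~\ref{lem:tree}(2) and (4), the labels of these closed walks are the labels of the round trips at $\pi(t')$.
\item[(b)] Whether $t$ is relevant is determined by $S(t)$ and $\pi(t)$. Indeed, by Lemma~\ref{lem:tree}(4), it is relevant iff some state in $S(t)$ accepts the label of some walk from $\pi(t)$.
\end{enumerate}
Consequently, if two nodes carry the same position and have the same set $S$, then the subtrees rooted at them are isomorphic by a map that preserves positions and relevance.

Give the step from an active node $t$ to a child the \emph{colour} consisting of $\tau(t)$, $S(t)$ and the kind of the move. Let $k$ be the number of possible colours plus one, so that $k=2^{O(n)}$.

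Suppose that there is a relevant inactive node. Choose one of least depth $h$, and let $t_0,\dots,t_h$ be the path to it from the root. The nodes $t_0,\dots,t_{h-1}$ are relevant and hence active. So $t_h$ carries a position of rank $0$, and $h\geqslant m$.

Some walk from the root that visits $t_h$ splits into at most $d$ walks with labels in $\bigcup_eL_e$. Together they traverse every step of the path, and each meets the path in a subpath or not at all. Hence the path has a covered subpath of length at least $N(k)$. Among $k$ pairwise crossing steps, two have the same colour, say $(t_{i-1},e,t_i)$ and $(t_{j-1},e,t_j)$ with $i<j$. By Lemma~\ref{lem:tree}(4),
\begin{equation}\label{eq:cross}
\pi(t_{i-1})\,R_e\,\pi(t_j)\qquad\text{and}\qquad\pi(t_{j-1})\,R_e\,\pi(t_i).
\end{equation}

We claim that $t_{i-1}$ has an $R_e$-child $t'$ carrying the same position as $t_j$. Recall that $\tau(t_{i-1})=\tau(t_{j-1})$. If the common kind is ``box'', take the box move of $t_{i-1}$ for $e$ and $\pi(t_j)$. It exists by \eqref{eq:cross}, and its target depends only on the type, the letter and the point $\pi(t_j)$. If the common kind is $\dia_e\chi$, then \eqref{eq:cross} shows that the position of each of $t_i$ and $t_j$ was a candidate when the other was chosen. Both were chosen first in the same well-order, so they are equal, and we take $t':=t_i$.

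By (a), $S(t')=S(t_j)$. The counterpart of $t_h$ in the subtree at $t'$ is therefore relevant and inactive. Its depth is $h-(j-i)<h$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:suff}
Suppose that $m$ is such that the hypothesis of Lemma~\ref{lem:truth} holds for all choices of $M$, $x_0$ and $\tau_0$. Then $\theta^m$ is a uniform Lyndon interpolant for $(\varphi,X)$. In particular, the crossing property implies the uniform Lyndon interpolation property.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:deriv}, only (\texttt{uniformity}) remains. Let $\varphi\to\psi\in\Lambda$ with $\Lit(\psi)\cap X=\varnothing$, and let $M,x_0\models\theta^m$, where $M$ is based on a frame in $\FF$. Build $T$ and take the valuation of Lemma~\ref{lem:truth}. As $T^+\in\FF$, the root satisfies $\psi$. The map $\pi$ is a bounded morphism from $T^+$ that preserves the truth of the literals of $\psi$. By induction it preserves the truth of all subformulas of $\psi$. So $M,x_0\models\psi$. The last sentence follows from Lemma~\ref{lem:active}.
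\end{proof}

For $X=\{p,\neg p\}$, the map $\pi$ preserves the values of all variables other than $p$. So in this case $\theta^m$ holds at a point iff that point is bisimilar, apart from $p$, to a point satisfying $\varphi$ in a model on a frame in $\FF$. That is, $\theta^m$ defines the bisimulation quantifier over $\FF$.

\section{Characterization of Uniform Interpolation Property}\label{sec:char}

This section derives the crossing property, with a polynomial function $N$, from uniform interpolation. We first isolate the obstruction behind the example of~\cite{GZ}.

A \emph{program} $\alpha$ is a finite sequence of letters and \emph{tests} $\chi?$. In a model it denotes the composite $R_\alpha$ of its entries, where $\chi?$ is the identity on the points satisfying $\chi$. The diamond of $R_\alpha$ is definable. We write it as $\la$, reading $\langle e\rangle\psi$ as $\dia_e\psi$ and $\langle\chi?\rangle\psi$ as $\chi\land\psi$. The next lemma does not use converse modalities.

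\begin{lemma}\label{lem:iterate}
Let $\mathbb{G}$ be a class of multimodal frames, defined by a set of first-order sentences, whose logic has the uniform interpolation property. Let $\alpha$ be a program, and let $u,s$ be words such that $R_u\circ R_\alpha^j\subseteq R_s$ for all $j\geqslant1$ in all models on $\mathbb{G}$. Then, for some $j\geqslant1$, the formula $\dia_u\la^j\top\to\dia_u\la^{j+1}\top$ is valid on $\mathbb{G}$.
\end{lemma}

\begin{proof}
Take a variable $p$ not occurring in $\alpha$, and put
\[
\varphi:=\dia_u\la p\land\Box_s(p\to\la p),\qquad\qquad\beta_j:=\dia_u\la^j\top .
\]
By the assumption and induction on $j$, the formula $\varphi$ implies $\dia_u\la^jp$ for all $j\geqslant1$. Hence a uniform interpolant $\theta$ for $(\varphi,p)$ implies every $\beta_j$. It suffices to show that some $\beta_j$ implies $\theta$.

Suppose that none does. By first-order compactness, some model on $\mathbb{G}$ has points $z,y_0,y_1,\dots$ such that $z$ refutes $\theta$, $zR_uy_0$, and $y_iR_\alpha y_{i+1}$ for all $i$. Reinterpret $p$ as $\{y_0,y_1,\dots\}$. This affects neither $\theta$ nor $R_\alpha$, and it makes $\varphi$ true at $z$. This contradicts (\texttt{derivability}).
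\end{proof}

\begin{definition}
A \emph{period} is a covered path $x_0e_1\cdots e_\ell x_\ell$ in a $D$-tree, with $\ell\geqslant1$, such that $\kappa(x_0)=\kappa(x_\ell)$ and the set $E:=\val(x_0,x_\ell)$ satisfies $EE=E$. Its $i$-th step is \emph{returning} if
\[
\bigl(\val(x_i,x_\ell)\;E\;\val(x_0,x_{i-1})\bigr)\cap A_{\bar e_i}\neq\varnothing .
\]
\end{definition}

Informally, when the period is repeated, the closure has an $e_i$-edge from the source of a late copy of a returning step back to the target of an early copy.

\begin{lemma}\label{lem:return}
If $\Lambda$ has the uniform interpolation property, then every period has a returning step.
\end{lemma}

\begin{proof}
Let $x_0e_1\cdots e_\ell x_\ell$ be a period in a $D$-tree $T$, with $E$ as above. Since it is covered, there are points $z,z'$, a letter $c$ and words $u,v,w$ with
\[
z\,R_u\,x_0\,R_v\,x_\ell\,R_w\,z'\qquad\text{and}\qquad uvw\in L_c .
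\]
Extend the sequence of letters periodically by $e_{i+\ell}:=e_i$.

\smallskip\noindent\emph{The program.}
Translate round trips into variable-free formulas, following the three generating rules: length $0$ gives $\top$, concatenation gives conjunction, and an enclosing pair of steps $e,\bar e$ gives $\dia_e$. The translation of a round trip holds at its starting point. In any frame, a point that satisfies the translation has a closed walk with the same label. For $0\leqslant i<\ell$, choose one round trip at $x_i$ for each value in $\kappa(x_i)$, and let $\gamma_i$ be the conjunction of their translations. Take distinct variables $r_0,\dots,r_{2\ell-1}$, put $\delta_i:=r_{i\bmod2\ell}\land\gamma_{i\bmod\ell}$, and define
\[
\alpha:=\delta_0?\ e_1\ \delta_1?\ e_2\ \cdots\ e_{2\ell}\ \delta_{2\ell}?\ (\dia_w\top)? .
\]

Suppose that $y\,R_u\,y'\,R_\alpha^j\,y''$ with $j\geqslant1$ in a model on $\FF$. By the tests $\gamma_i$, by $\kappa(x_0)=\kappa(x_\ell)$ and by Lemma~\ref{lem:tree}(3), every element of $E^{2j}=E$ is the value of a walk from $y'$ to $y''$. In particular, one such walk has a label $v'$ with $\eta(v')=\eta(v)$, so $uv'w\in L_c$. The last test provides an $R_w$-successor of $y''$, which is then an $R_c$-successor of $y$. Thus $yR_{c\bar w}y''$. By Lemma~\ref{lem:iterate}, we can fix $j\geqslant1$ such that
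\begin{equation}\label{eq:more}
\dia_u\la^j\top\to\dia_u\la^{j+1}\top\ \in\ \Lambda .
\end{equation}

\smallskip\noindent\emph{The tree.}
Put $h:=2\ell j$. Take fresh points forming a path $s_0e_1s_1\cdots e_hs_h$. Attach a fresh copy of $T$ to each $s_g$ by identifying $s_g$ with the copy of $x_{g\bmod\ell}$. When $\ell$ divides $g$, attach a second copy by identifying $s_g$ with the copy of $x_\ell$. The result $T'$ is a $D$-tree.

For a point $t$ of $T'$, let $\kappa^\circ(t)$ be the set $\kappa$, computed in $T$, of a point that $t$ copies. This is well defined since $\kappa(x_0)=\kappa(x_\ell)$. We claim that $\kappa(t)=\kappa^\circ(t)$ in $T'$. The inclusion $\supseteq$ holds because $t$ lies in a copy of $T$. Every step $(t,e,t')$ of $T'$ copies a step of $T$, so
\[
\eta(e)\,\kappa^\circ(t')\,\eta(\bar e)\subseteq\kappa^\circ(t).
\]
As the sets $\kappa^\circ(t)$ are submonoids, the inclusion $\subseteq$ follows by induction on round trips.

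\smallskip\noindent\emph{The returning step.}
In $(T')^+$, make $r_i$ true exactly at the points $s_g$ with $g\equiv i\pmod{2\ell}$. Consider the copy of $z$ in the first copy of $T$ attached to $s_0$. It satisfies $\dia_u\la^j\top$, as witnessed by the path $s_0,\dots,s_h$. By \eqref{eq:more}, it satisfies $\dia_u\la^{j+1}\top$.

The witnessing walk for $\alpha^{j+1}$ has more than $h$ steps, and the tests keep it inside $\{s_0,\dots,s_h\}$. So one of its steps leads from some $s_g$ to some $s_{g'}$ with $g'\leqslant g$. The tests also force $g'\equiv g+1\pmod{2\ell}$, and the letter of the step is $e_i$ for $i:=(g\bmod\ell)+1$. Hence
\[
g-g'=(\ell-i)+b\ell+(i-1)\quad\text{for some }b\geqslant1 .
\]
By the claim and Lemma~\ref{lem:tree}(3),
\[
\val(s_{g'},s_g)=\val(x_i,x_\ell)\;E^b\;\val(x_0,x_{i-1}).
\]
This set meets $A_{\bar e_i}$ because $s_{g'}R^+_{\bar e_i}s_g$. As $E^b=E$, the $i$-th step is returning.
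\end{proof}

To find periods in long paths we use Simon's factorization forest theorem.

\begin{fact}[Simon~\cite{Simon}]\label{fact:simon}
For every finite semigroup there is a constant $C$ with the following property. Each non-empty finite sequence of its elements is the sequence of leaves of an ordered tree of height at most $C$ in which, for every node with at least three children, the blocks of leaves below those children all have the same idempotent product.
\end{fact}

It follows that, for $K\geqslant3$, a sequence of length at least $K^C$ contains $K$ consecutive non-empty blocks with the same idempotent product, since some node must have at least $K$ children.

\begin{lemma}\label{lem:poly}
If every period has a returning step, then $\Lambda$ has the crossing property with a polynomial function $N$.
\end{lemma}

\begin{proof}
Consider the finite semigroup $\wp(H)^3$ with the product
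\[
(B_1,E,B_2)(B_3,E',B_4):=(B_1,EE',B_4),
\]
and let $C$ be its constant from Fact~\ref{fact:simon}. Assign to a step from $x$ to $y$ the triple $(\kappa(x),\val(x,y),\kappa(y))$. By Lemma~\ref{lem:tree}(3), the product along a non-empty path from $x$ to $y$ is given by the same expression.

Put $K:=2(k+2)\,|\Sigma|\,4^{|H|}$ and $N(k):=K^C$. A covered path of length at least $N(k)$ in a $D$-tree $T$ contains $K$ consecutive blocks with the same idempotent triple $(B,E,B')$. Consecutive blocks share an endpoint, so $B=B'$. Hence each block is a period.

In every second block, choose a returning step $(y,e,z)$. Let $P$ be the set $\val$ from the start of the block to $y$, and let $Q$ be the set $\val$ from $z$ to the end of the block. By the choice of $K$, some $k+2$ of these steps have the same triple $(P,e,Q)$. List them in order as $(y_i,e,z_i)$ for $0\leqslant i\leqslant k+1$. A whole block lies between any two of them, so
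\[
\val(z_i,y_j)=QEP\qquad(i<j).
\]
This set meets $A_{\bar e}$, and therefore $y_jR_e^+z_i$ whenever $i<j$.

It remains to show that $y_iR_e^+z_j$ for $1\leqslant i<j\leqslant k$. Since $E=P\eta(e)Q$ and $EE=E$,
\[
QEP=(QEP)\,\eta(e)\,(QEP)=\val(z_j,y_{k+1})\;\eta(e)\;\val(z_0,y_i).
\]
So there are words $v,v'$ with $z_jR_vy_{k+1}$, $z_0R_{v'}y_i$ and $vev'\in L_{\bar e}$. We know that $y_{k+1}R_e^+z_0$, so $T^+$ has a walk from $z_j$ to $y_i$ with label $vev'$. As $T^+\in\FF$, we get $z_jR^+_{\bar e}y_i$. Thus the steps numbered $1,\dots,k$ cross pairwise.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
For a regular grammar logic with converse $\Lambda=\Lambda(G,D)$, the following are equivalent.
\begin{enumerate}
\item $\Lambda$ has the uniform interpolation property.
\item $\Lambda$ has the uniform Lyndon interpolation property.
\item Every pair $(\varphi,X)$, with $\varphi$ of size $n$, has a uniform Lyndon interpolant of size $2^{O(n)}$.
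\item $\Lambda$ has the crossing property.
\item Every period has a returning step.
\end{enumerate}
Given $D$ and finite automata for the languages $L_e$, it is decidable whether these conditions hold.
\end{theorem}

\begin{proof}
The implications $(3)\Rightarrow(2)\Rightarrow(1)$ are trivial. Lemma~\ref{lem:return} gives $(1)\Rightarrow(5)$, Lemma~\ref{lem:poly} gives $(5)\Rightarrow(4)$, and Proposition~\ref{prop:suff} gives $(4)\Rightarrow(2)$. Under (5) the function $N$ is polynomial, so the number $m$ of Lemma~\ref{lem:active} is $2^{O(n)}$. Then $\theta^m$ has size $2^{O(n)}$, which gives (3).

For decidability we use (5). The relation $\mu\in\val(x,y)$ is definable in monadic second-order logic. It says that $y\in Y_\mu$ for every family of sets $(Y_\nu)_{\nu\in H}$ such that $x\in Y_1$ and all $R_e$-successors of members of $Y_\nu$ lie in $Y_{\nu\eta(e)}$. Paths in trees are also definable, and $H$ is finite. So we can compute a monadic second-order sentence saying that a tree is a $D$-tree and contains a period without a returning step.

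If some tree satisfies this sentence, then so does a countable elementary substructure containing the period and a covering walk. Indeed, each $R_w$ is first-order definable, so the substructure is a $D$-tree with the same sets $\val(x,y)$. Finally, satisfiability of monadic second-order sentences over countable edge-labelled trees is decidable by Rabin's theorem~\cite{Rabin}.
\end{proof}

\section{Uniform Interpolation Property of Particular Extensions}\label{sec:ext}

This section applies the criterion. If all the languages are finite, covered paths have bounded length and the crossing property holds vacuously.

\begin{corollary}\label{cor:finite}
If every $L_e$ is finite, then $\Lambda(G,D)$ has the uniform Lyndon interpolation property. In particular, $\Kt$ has it.
\end{corollary}

Over $\Sigma=\{a,\bar a\}$, the axioms $\mathtt{T}$, $\mathtt{B}$, $\mathtt{4}$, $\mathtt{5}_\Box$ and $\mathtt{5}_\bbox$ amount to $\dia_wp\to\dia_ap$ with $w=\varepsilon$, $\bar a$, $aa$, $\bar aa$ and $a\bar a$, respectively. The axioms $\mathtt{D}_\Box$ and $\mathtt{D}_\bbox$ are $\dia_a\top$ and $\dia_{\bar a}\top$. The failures in item (i) below are due to Sano~\cite{Sano}.

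\begin{corollary}\label{cor:cube}
Let $\Delta\subseteq\{\mathtt{D}_\Box,\mathtt{D}_\bbox,\mathtt{T},\mathtt{B},\mathtt{4},\mathtt{5}_\Box,\mathtt{5}_\bbox\}$. The logic $\Kt\oplus\Delta$ lacks the uniform interpolation property if it is one of the following nine:
\begin{enumerate}
\item[(i)] $\Kt\oplus\{\mathtt{4},\mathtt{T}\}$, and $\Kt\oplus\mathtt{4}\oplus\Delta'$ for $\Delta'\subseteq\{\mathtt{D}_\Box,\mathtt{D}_\bbox\}$;
\item[(ii)] $\Kt\oplus\mathtt{5}_\Box$, \ $\Kt\oplus\{\mathtt{5}_\Box,\mathtt{D}_\Box\}$, \ $\Kt\oplus\mathtt{5}_\bbox$, \ $\Kt\oplus\{\mathtt{5}_\bbox,\mathtt{D}_\bbox\}$.
\end{enumerate}
Otherwise it has the uniform Lyndon interpolation property.
\end{corollary}

\begin{proof}
If $\Delta$ contains none of $\mathtt{4},\mathtt{5}_\Box,\mathtt{5}_\bbox$, then Corollary~\ref{cor:finite} applies.

Suppose that $\Delta$ contains $\mathtt{4}$ but none of $\mathtt{B},\mathtt{5}_\Box,\mathtt{5}_\bbox$. The logic is then in (i), and $L_a$ is $a^+$ or $a^*$. A path $x_0,\dots,x_k$ labelled $a^k$ is covered. Three pairwise crossing steps would give $x_jR_a^+x_i$ for some $i<j$. This is impossible, since every walk from $x_j$ to $x_i$ uses $\bar a$.

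The axioms $\mathtt{4}$ and $\mathtt{B}$ together imply $\mathtt{5}_\Box$, and exchanging $a$ with $\bar a$ preserves the statement. So in the remaining cases we may assume that $\mathtt{5}_\Box\in\Delta$.

Suppose that $\Delta\subseteq\{\mathtt{5}_\Box,\mathtt{D}_\Box\}$. The rules insert $\bar a$ before an $a$ or $a$ after an $\bar a$, so $L_a=\{a\}\cup\bar a\Sigma^*a$. Take a path $x_0\,\bar a\,z_1\,a\,x_1\cdots\bar a\,z_k\,a\,x_k$, which is covered. Extend it to a $D$-tree by adding fresh $R_a$-successors only. No $z_i$ has an $R_{\bar a}$-successor, so the only $R_a^+$-successors of $z_i$ on the path are $x_{i-1}$ and $x_i$. Hence no two distinct steps cross. This gives (ii).

Otherwise $\Delta$ also contains one of $\mathtt{4},\mathtt{T},\mathtt{B},\mathtt{5}_\bbox,\mathtt{D}_\bbox$. In a Euclidean frame, every point with a predecessor is reflexive. It follows that each of the last four axioms makes the frame symmetric, and hence transitive. So the logic is that of the transitive Euclidean frames, the transitive symmetric frames or the equivalence relations, possibly with seriality. It can be presented with $L_a$ equal to $\Sigma^*a$, $\Sigma^+$ or $\Sigma^*$, respectively. In each case $xR_a^+y$ holds for all $x$ as soon as $y$ has an $R_a$-predecessor. So any two steps with the same letter cross, and we can take $N(k)=2k$.
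\end{proof}

When all relations are reflexive, regularity is automatic and the criterion involves only pairs of letters.

\begin{corollary}\label{cor:refl}
Let $\Lambda(G,D)$ be any grammar logic with converse such that $\varepsilon\in L_e$ for every $e\in\Sigma$. It has the uniform (Lyndon) interpolation property iff, for all letters $c,e,f$, not necessarily distinct,
\[
(ef)^*\subseteq L_c\quad\text{implies}\quad(ef)^*\subseteq L_{\bar e}\ \text{ or }\ (ef)^*\subseteq L_{\bar f}.
\]
\end{corollary}

\begin{proof}
Each $L_c$ is closed under deleting letters, and every such language is regular~\cite{Haines}. Also, $(ef)^*\subseteq L_c$ iff $\{e,f\}^*\subseteq L_c$. In a tree, the label of a path is a subsequence of the label of any walk with the same endpoints. So $xR_c^+y$ iff the label of the path from $x$ to $y$ is in $L_c$.

Assume the crossing property and $(ef)^*\subseteq L_c$. For each $k$, a long enough path with label in $(ef)^*$ has $k$ pairwise crossing steps, with a common letter $g\in\{e,f\}$. The subpath between the first and the last of them has at least $k-2$ steps, and its label is in $L_{\bar g}$. One letter $g$ occurs for infinitely many $k$, and for it $(ef)^*\subseteq L_{\bar g}$.

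Conversely, assume the displayed condition. Take a period, let $\Gamma$ be its set of letters, and choose $uvw\in L_c$ as in Lemma~\ref{lem:return}. For each $j\geqslant1$ we have $\eta(v)\in E=E^j$. So $uv_1\cdots v_jw\in L_c$ for some labels $v_i$ of walks from $x_0$ to $x_\ell$. Each $v_i$ contains all letters of $\Gamma$, whence $\Gamma^*\subseteq L_c$.

For $e,f\in\Gamma$, the condition now gives $g\in\{e,f\}$ with $\{e,f\}^*\subseteq L_{\bar g}$. From $g\in L_{\bar g}$ and its converse $\bar g\in L_g$ we get $L_g=L_{\bar g}$, and so $L_e\cup L_f\subseteq L_g$. Thus the languages $L_e$ with $e\in\Gamma$ form a chain, and the case $e=f$ shows that $e^*\subseteq L_e=L_{\bar e}$. If $L_g$ is the largest of them, then $\Gamma^*\subseteq L_g=L_{\bar g}$. So any step of the period with letter $g$ is returning.
\end{proof}

For example, the logic of two unrelated equivalence relations included in a third lacks uniform interpolation. This configuration occurs in epistemic logic with distributed knowledge. There, every non-empty group $B$ of agents has a modality, interpreted by $R_B=\bigcap_{i\in B}R_i$.

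\begin{corollary}\label{cor:dk}
With at least three agents, the logics $\mathbf{K45}$, $\mathbf{KD45}$ and $\mathbf{S5}$ with distributed knowledge for all groups lack the uniform interpolation property.
\end{corollary}

\begin{proof}
The three frame classes are first-order definable. Let $e:=\{1,2\}$, $f:=\{1,3\}$ and
\[
\alpha:=r_0?\ e\ r_1?\ f\ r_2?\ e\ r_3?\ f\ r_0? .
\]
By transitivity, $R_\alpha^j\subseteq R_{\{1\}}$ for all $j\geqslant1$. Given $j$, consider the model on $\{0,\dots,4j\}$ in which $r_i$ holds at the numbers congruent to $i$ modulo $4$. Let $xR_2y$ iff $\lfloor x/2\rfloor=\lfloor y/2\rfloor$, let $xR_3y$ iff $\lceil x/2\rceil=\lceil y/2\rceil$, and give all other agents the total relation. The frame is in all three classes, and $0$ satisfies $\la^j\top$ but not $\la^{j+1}\top$. Now apply Lemma~\ref{lem:iterate} with $u=\varepsilon$.
\end{proof}

Corollary~\ref{cor:dk} is incompatible with the positive result stated for these three systems in~\cite{WF}, when there are three or more agents. It does not concern the results there on $\mathbf{K}$, $\mathbf{KD}$ and $\mathbf{KT}$.

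\section{Size of Uniform Interpolants in Basic Tense Logic}\label{sec:size}

This section returns to $\Kt$ and proves matching bounds. The lower bound follows a branch of the interpolant that separates two points, in the manner of formula-size games~\cite{AI}.

\begin{lemma}\label{lem:lower}
For every $n\geqslant1$ there is a formula $\varphi_n$ of length $O(n)$ such that every uniform interpolant for $(\varphi_n,p)$ in $\Kt$ has size at least $2^n$ and length at least $2^{n^2}$.
\end{lemma}

\begin{proof}
We use variables $p$, $r$, and $q_j,q'_j$ for $1\leqslant j\leqslant2n+1$. The values of the $q_j$ at a point form its \emph{in-code}, and those of the $q'_j$ form its \emph{out-code}. Write $\boxplus\psi$ for $\Box\psi\land\bbox\psi$, and put
\begin{align*}
\chi&:=(p\to\neg r)\land\Bigl(p\lor\bigvee_j\bigl((q_j\land\boxplus(p\to\neg q'_j))\lor(\neg q_j\land\boxplus(p\to q'_j))\bigr)\Bigr),\\
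\varphi_n&:=p\land(\Box\bbox)^n(\chi\land\Box\chi).
\end{align*}
The length of $\varphi_n$ is $O(n)$. If $y$ satisfies $\chi$ and has a neighbour that satisfies $p$ and whose out-code is the in-code of $y$, then $y$ satisfies $p$. Let $\theta$ be a uniform interpolant for $(\varphi_n,p)$.

\smallskip\noindent\emph{The model.}
Let $\sigma$ range over the $2^{n^2}$ sequences $(\sigma_1,\dots,\sigma_n)$ with entries in $\{0,\dots,2^n-1\}$, and set $\sigma_0=\sigma_{n+1}=0$. Identify the pairs $(i,b)$, where $0\leqslant i\leqslant n+1$ and $0\leqslant b<2^n$, with distinct strings of $2n+1$ bits.

The model $M$ has the points $x(\sigma,\epsilon,i)$ with \emph{sign} $\epsilon\in\{+,-\}$ and \emph{index} $0\leqslant i\leqslant n$. Such a point has in-code $(i,\sigma_i)$ and out-code $(i+1,\sigma_{i+1})$. The variable $r$ holds exactly at the points $x(\sigma,+,n)$. There are two sorts of edges.
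\begin{itemize}
\item A \emph{thread edge} joins $x(\sigma,\epsilon,i)$ and $x(\sigma,\epsilon,i+1)$.
\item A \emph{decoy edge} joins $x(\sigma,\epsilon,i)$ and $x(\sigma',\epsilon',j)$ whenever $j-i$ is positive and odd, and $(j,\sigma'_j)\neq(i+1,\sigma_{i+1})$.
\end{itemize}
The relation $R_a$ directs each edge from its end of even index to its end of odd index. The points $x(\sigma,+,i)$ and $x(\sigma,-,i)$ have the same decoy neighbours. Also, a neighbour of $x(\sigma,\epsilon,i)$ with in-code $(i+1,\sigma_{i+1})$ must be $x(\sigma,\epsilon,i+1)$.

\smallskip\noindent\textbf{Claim.} The formula $\theta$ is false at $x(\sigma,+,0)$ and true at $x(\sigma,-,0)$.

\smallskip
Let $\delta$ be the $p$-free formula saying that the current point starts a walk $y_0,\dots,y_n$, labelled $a\bar aa\cdots$, in which $y_i$ has the codes of $x(\sigma,+,i)$ and $y_n$ satisfies $r$. Suppose that $\varphi_n$ holds at the start of such a walk in some model. Then $\chi$ holds at every $y_i$, because a prefix of the walk can be padded with trips from $y_0$ to $y_1$ and back. So $p$ propagates to $y_n$, contradicting $r$. Hence $\varphi_n$ implies $\neg\delta$, and so does $\theta$. Since $\delta$ holds at $x(\sigma,+,0)$, the first half follows.

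For the second half, unravel $M$ into the tree of all walks from $x(\sigma,-,0)$. Make $p$ true exactly at the initial segments of the walk $x(\sigma,-,0),\dots,x(\sigma,-,n)$. None of these satisfies $r$. If a node refutes $p$, then only its parent can be a neighbour satisfying $p$, and in that case the parent's out-code differs from the node's in-code. So $\chi$ holds everywhere. Therefore $\varphi_n$ and $\theta$ hold at the root. As $\theta$ is $p$-free, it holds at $x(\sigma,-,0)$. This proves the claim.

\smallskip\noindent\emph{The branches.}
Say that a formula \emph{separates} $(\sigma,i)$ if it has different truth values at $x(\sigma,+,i)$ and $x(\sigma,-,i)$. For each $\sigma$ we descend the syntax tree of $\theta$, keeping an index $i$ such that the current subformula separates $(\sigma,i)$. By the claim we can start with $i=0$. At a conjunction or disjunction, one of the immediate subformulas separates $(\sigma,i)$, and we pass to it.

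At $\dia_e\psi$, call a point \emph{critical} if it satisfies $\psi$. At $\Box_e\psi$, call it critical if it refutes $\psi$. Exactly one of the two points $x(\sigma,\pm,i)$ has a critical $R_e$-successor. By the orientation of the edges, all neighbours of these two points are then $R_e$-successors. So none of their decoy neighbours is critical, and for some $i'\in\{i-1,i+1\}$ exactly one of $x(\sigma,\pm,i')$ is critical. We pass to $\psi$ with index $i'$.

The descent ends at an occurrence of $r$ or $\neg r$ with index $n$, since no other atomic formula separates anything.

Suppose that the descents for $\sigma$ and $\sigma'$ end at the same occurrence. They follow the same branch, so their indices always have the same parity. Fix $1\leqslant j\leqslant n$, and consider the first modal node at which one of the two descents, say that for $\sigma'$, moves to index $j$. On entering this node, the descent for $\sigma$ has an index $i<j$ with $j-i$ odd. One of $x(\sigma',\pm,j)$ is critical, so it is not a decoy neighbour of $x(\sigma,+,i)$. Hence $(j,\sigma'_j)=(i+1,\sigma_{i+1})$, and so $\sigma'_j=\sigma_j$. As $j$ was arbitrary, $\sigma=\sigma'$. The syntax tree of $\theta$ therefore has at least $2^{n^2}$ leaves.

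For $j=1$ this argument uses only that the first modal subformulas on the two branches are the same formula. So that formula determines $\sigma_1$, and $\theta$ has at least $2^n$ distinct subformulas.
\end{proof}

\begin{theorem}\label{thm:size}
Let $\varphi$ have size $n$ and modal depth $d$. In $\Kt$, every pair $(\varphi,X)$ has a uniform Lyndon interpolant of modal depth at most $d$, size $2^{O(n)}$ and length $2^{O(n(d+1))}$.

In the worst case over formulas of length at most $n$, the least size of an interpolant is $2^{\Theta(n)}$ and the least length is $2^{\Theta(n^2)}$. This holds both for uniform interpolants and for uniform Lyndon interpolants.
\end{theorem}

\begin{proof}
Here $L_e=\{e\}$. Take $m:=d$ in Section~\ref{sec:suff}. A node of $T$ at depth $j\leqslant d$ carries a position of rank at least $d-j$. Relevant nodes have depth at most $d$, and $j$-near nodes have depth at most $j$. So the hypothesis of Lemma~\ref{lem:truth} holds, and $\theta^d$ is a uniform Lyndon interpolant by Proposition~\ref{prop:suff}.

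Its modal depth and size were bounded in Section~\ref{sec:suff}. Each $\theta_\tau^{j+1}$ consists of $2^{O(n)}$ symbols and $2^{O(n)}$ occurrences of formulas $\theta^j_{\tau'}$, which gives the bound on its length. The lower bounds follow from Lemma~\ref{lem:lower}.
\end{proof}

\section{Further Directions}\label{sec:further}

We have characterized uniform interpolation for regular grammar logics with converse and found its cost in $\Kt$. Three questions remain open.

First, both halves of the proof use the finite monoid $H$. We have no criterion for path axioms that generate non-regular languages.

Second, our decision procedure goes through Rabin's theorem. We have not determined the complexity of deciding the crossing property from automata.

Third, Lemma~\ref{lem:active} gives interpolants of exponential modal depth in general, whereas the depth of the input suffices for $\Kt$. It would be interesting to know whether depth linear in $\md(\varphi)$ suffices in every regular logic with the crossing property.

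\end{document}
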